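\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{frontmatter}
\title{Instability in the Stable Marriage Problem on a Plane: When One Extra Person Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Stable Marriage Problem with random preferences, one surplus person decides which sex is happy. On a random acquaintance graph this instability survives as long as the lists are much longer than $\ln^2 n$. We show that geography changes the answer. Scatter $n$ men and $n\pm1$ women uniformly over a growing periodic square grid of towns, with on average $s$ people of each sex per town, where $s$ is at least a fixed power of $n$. Everyone ranks at random the other sex in their own town and the four adjacent ones. The critical size is $s\asymp\sqrt n/\ln n$. If $s\ln n/\sqrt n\to\alpha$, then passing from $n+1$ to $n-1$ women multiplies the men's average Gale--Shapley rank by a power of $s$ with limiting probability $\mathbb P(H<\alpha)$, where $H$ is the range of an explicit Gaussian field. With the complementary probability, the factor is $1+o(1)$ in every town. For grids of side at most $s^{0.55}$, which include the critical ones, a double obstacle problem gives the local average ranks in every stable matching up to logarithmic factors.
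\end{abstract}
\end{frontmatter}

\section{Introduction}

The Stable Marriage Problem (SMP) asks for a pairing of men and women in which no two people would both rather be with each other. It models college admissions and labor markets as well as marriage, and the algorithm of Gale and Shapley \cite{GS} always produces a solution.

With $n$ people on each side and complete random lists, the proposing side obtains an average rank of about $\ln n$ and the other side about $n/\ln n$ \cite{Pittel89,Omero}. Dzierzawa and Om\'ero \cite{DO} observed numerically that one additional proposer reverses the roles. Ashlagi, Kanoria and Leshno \cite{AKL} proved this for all stable matchings, and Pittel \cite{Pittel19} refined their result. Shi, Kong, Chen, Yuan and Wu \cite{Shi} computed the average rank, or energy, for arbitrary numbers of men and women by a mean field argument. They called the jump at equal numbers the instability of the SMP, and remarked that actual markets are much less sensitive.

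Limited acquaintance is one possible reason. For a random acquaintance graph and a small imbalance, Kanoria, Min and Qian \cite{KMQ} proved that the short side has a large advantage when the degree is much larger than $\ln^2n$, and none when it grows more slowly than $\ln^2 n$. Potukuchi and Singh \cite{PS} proved that $\ln^2n$ is the sharp threshold for everyone to be married in the balanced case. Ashlagi, Braverman and Zhao \cite{ABZ} described the ranks in heterogeneous markets through matrix scaling, under a bounded-ratio condition that excludes local acquaintance. Spatial models in which preferences are based on distance appear in \cite{CC,HPPS,AP}.

Here we keep the preferences random and make acquaintance local in the plane. Every region then has its own random surplus of men or women. Does one extra person in the whole country still matter? On a periodic grid of towns whose size is at least a fixed power of $n$, we find that the answer changes when the lists have length of order $\sqrt n/\ln n$, far above $\ln^2n$. We obtain the limiting probability of the instability at this scale and the limiting law of the exponent of its jump.

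The mechanism is that the logarithm of the men's energy behaves as an electric potential whose charges are the local surpluses. This potential is confined to an interval of length about $\ln s$. If it fits inside, one person shifts it from one end to the other. If it does not fit, it is pinned at both ends. This resembles the Imry--Ma argument for the rounding of a first order transition \cite{IM}. A Poisson equation also governs minimum cost Euclidean matching \cite{CLPS}. Our proof borrows the ideas of describing a market by a few cutoffs \cite{AL} and of running a process from stacks of random instructions \cite{DF}.

\section{Method}

The towns are the sites of $(\mathbb Z/L\mathbb Z)^2$, with $L\ge3$. Write $i\sim j$ if $j-i\in\mathcal D=\{0,\pm e_1,\pm e_2\}$, and call such towns neighbors. Town $i$ has $N_i$ men and $M_i$ women, and the totals are $N$ and $M$. A man and a woman know each other if their towns are neighbors. Everyone ranks their acquaintances in a uniformly random order, independently, and prefers any of them to being single.

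As in \cite{Shi}, the energy of a person is the rank of their partner, or the length of their list plus one if they are single. The average energies of the men and women of town $i$ are $\epsilon_m(i)$ and $\epsilon_w(i)$.

Throughout, $s\to\infty$ and $L\le s^{C_0}$ for a fixed $C_0$. The populations are \emph{regular} if
\[
|N_i-s|,\ |M_i-s|\le\sqrt s\ln s\qquad\text{for all }i.
\]
Constants may depend on $C_0$. We put $\Lambda=\ln^2s$, and $\tO(g)$ denotes a quantity bounded in absolute value by $g(\ln s)^C$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability smaller than every power of $s$. We may therefore take union bounds over polynomially many events. All error terms are uniform over towns, and $\osc f=\max f-\min f$.

We generate the lists from independent uniform costs $a_{mw},b_{mw}\in[0,1]$. Man $m$ prefers smaller $a_{mw}$, and woman $w$ prefers smaller $b_{mw}$. In the G-S algorithm, one unengaged man at a time raises his level continuously from its current value, initially $0$. He proposes to $w$ when the level reaches $a_{mw}$, and pauses if she accepts. Each woman keeps her best proposal. A man who reaches level $1$ stays single.

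We use three classical facts \cite{GS,GSo}.
\begin{itemize}
\item[(F1)] The outcome is the stable matching that is best for every man and worst for every woman.
\item[(F2)] The same people are single in all stable matchings.
\item[(F3)] If women are deleted, no man gains and no remaining woman loses in the G-S outcome.
\end{itemize}

We also need standard random walk estimates (see \cite{LL}). Let $\nabla$ denote either forward difference, $\nabla^2$ any product of two of them, $\Delta$ the lattice Laplacian, and $A=I+\Delta/5$. Identifying convolution operators with their kernels, we have for $k=1,2$
\[
\|\nabla^kA^t\|_1\le\frac{Ce^{-ct/L^2}}{(1+t)^{k/2}},\qquad
\|A^t-L^{-2}\|_\infty\le\frac{Ce^{-ct/L^2}}{1+t}.
\]
Let $G_\lambda=(\lambda-\Delta)^{-1}$ for $0<\lambda\le1$. Let $G_0$ invert $-\Delta$ on functions of mean zero and annihilate constants. Summing over $t$ gives
\begin{equation}\label{green}
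\|\nabla G_\lambda\|_1\le C\min(L,\lambda^{-1/2}),\qquad \|\nabla^2G_\lambda\|_1\le C\ln s,
\end{equation}
and $\|G_\lambda\|_\infty\le C\ln s$ if $\lambda=0$ or $\lambda\ge L^{-2}$. The bounds \eqref{green} also hold for $(\lambda+I-A^2)^{-1}$.

\section{Result and Discussion}

With complete lists and a surplus of one person, the short side has energy about $\ln n$, and the product of the two energies is about the length of a list \cite{AKL,Shi}. In the plane the energies depend on the town.

\begin{theorem}\label{landscape}
Let the populations be regular, with $N\ne M$ and $L\le s^{0.55}$. Let $\psi$ be the minimizer of
\begin{equation}\label{obstacle}
\frac s5\sum_{\text{edges }ij}(\psi_i-\psi_j)^2-\sum_i(N_i-M_i)\psi_i
\quad\text{subject to }0\le\psi_i\le\ln s.
\end{equation}
Then w.o.p., in every stable matching and every town,
\[
\ln\epsilon_m(i)=\psi_i+O(\ln\ln s),\qquad
\ln\epsilon_w(i)=\ln s-\psi_i+O(\ln\ln s).
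\]
\end{theorem}

To study the instability, place $n=sL^2$ men and $n+1$ women in independent uniformly random towns. Call this market $\mathcal M^+$, and obtain $\mathcal M^-$ by deleting the last two women. Both have regular populations w.o.p. A superscript $\pm$ refers to the G-S outcome in $\mathcal M^\pm$, with the men proposing. Let $M_i^0$ count the first $n$ women in town $i$, and set
\[
\Phi=\frac5{2s}\,G_0(N_\cdot-M^0_\cdot),\qquad\Omega=\osc\Phi .
\]
The number $\Omega$ depends only on where people live.

\begin{theorem}\label{jump}
Let $L\to\infty$ with $L\le s^{C_0}$. There is a constant $C_1$ such that the following hold with probability tending to one.

(a) If $\Omega\le\ln s-C_1\ln\ln s$, then the whole short side is married in both markets, and in every town
\[
\epsilon_m^+(i)=(1+o(1))\,e^{\Phi_i-\min\Phi}\ln n,\qquad
\ln\frac{\epsilon_m^-(i)}{\epsilon_m^+(i)}=\ln s-\Omega+O(\ln\ln s).
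\]

(b) If $\Omega\ge\ln s+3$, then both markets have singles of both sexes, and in every town
\[
\epsilon_m^-(i)=(1+o(1))\,\epsilon_m^+(i),\qquad
\epsilon_w^-(i)=(1+o(1))\,\epsilon_w^+(i).
\]
\end{theorem}

Let $\xi_p$ be the Fourier coefficients of standard real white noise on the unit torus. Define the continuous Gaussian field $\Gamma$ and the variable $H$ by
\[
\Gamma(x)=\sum_{p\in\mathbb Z^2\setminus\{0\}}\frac{\xi_p\,e^{2\pi\mathrm i\,p\cdot x}}{4\pi^2|p|^2},
\qquad H=5\sqrt2\,\osc\Gamma .
\]

\begin{corollary}\label{window}
In the setting of Theorem~\ref{jump}, suppose that $s\ln n/\sqrt n\to\alpha\in[0,\infty]$. Then case (a) has limiting probability $\mathbb P(H<\alpha)$, and case (b) has the complementary limiting probability. Both are positive if $0<\alpha<\infty$. The average energies $\overline\epsilon_m^{\,\pm}$ of all men satisfy
\[
\frac{\ln(\overline\epsilon_m^{\,-}/\overline\epsilon_m^{\,+})}{\ln s}\ \longrightarrow\ \max\Big(0,\,1-\frac H\alpha\Big)
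\quad\text{in distribution},
\]
where the limit is $0$ for $\alpha=0$ and $1$ for $\alpha=\infty$.
\end{corollary}

In Sections 3.1--3.3 the populations are fixed and regular, and the matching is the G-S outcome unless stated otherwise.

\subsection{Matching in one town}

Let $x_m$ and $y_w$ be the costs that $m$ and $w$ pay for their partners, with the value $1$ for singles. Define
\[
X_i=\sum_{m\in i}x_m,\qquad Y_i=\sum_{w\in i}y_w,\qquad
\rho_i=\sum_{j\sim i}X_j,\qquad\varphi_i=\ln X_i .
\]
Town $i$ has $u_i$ single women and $v_i$ single men. Let $Z_{ji}$ count the couples with the husband in $j$ and the wife in $i$.

\subsubsection*{(a) Costs and energies}

\begin{lemma}\label{basic}
W.o.p., in every town,
\[
\epsilon_m(i)=(5+o(1))X_i,\qquad\epsilon_w(i)=(5+o(1))Y_i,\qquad \tfrac16\le X_i\le2s,
\]
and $y_w\rho_i\le4\Lambda$ for every woman $w$ of town $i$.
\end{lemma}

\begin{proof}
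Condition on the lists, which determine the matching. If $m$ has energy $k_m$ and a list of length $D$, then $x_m$ is the sum of the first $k_m$ of $D+1$ independent exponential variables, divided by the sum of all of them. These variables are independent for different men. W.o.p.\ every denominator is $(5+o(1))s$. The numerators in town $i$ add up to a Gamma variable of shape $N_i\epsilon_m(i)\ge N_i$, which is w.o.p.\ within a factor $1+o(1)$ of its mean. This gives the first formula, and the second is proved in the same way. The bounds on $X_i$ follow from $\epsilon_m(i)\ge1$ and $x_m\le1$.

Suppose that $w$ receives $k$ proposals. A man at level $x$ who has not yet proposed to her does so at rate $1/(1-x)\ge1$. The compensator $\mathcal C$ of her proposal count therefore ends at a value of at least $\rho_i-k$. The exponential supermartingale gives $\mathbb E\exp((1-e^{-1})\mathcal C-k)\le1$. Hence w.o.p.\ $\mathcal C\le2k+\Lambda$, and so $\rho_i\le3k+\Lambda$. Her costs for successive proposals are independent and uniform, so a union bound over $k$ gives $ky_w\le\Lambda$ w.o.p. The last claim follows.
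\end{proof}

\subsubsection*{(b) One clock for each town}

The next lemma replaces the levels of all the men of a town by one number. For a woman $w$ in town $i$, take independent Poisson processes $\Pi_{jw}$, $j\sim i$, of unit intensity on $[0,\infty)\times[0,1]$. We call the two coordinates time and height. Given clocks $T=(T_j)$, her \emph{offers} are the points of $\Pi_{jw}$ with time at most $T_j$, for $j\sim i$.

\begin{lemma}\label{clock}
Fix a set $B$ of towns and $z\in[1,30s]$. The market can be coupled with independent processes $\Pi_{jw}$, for the women $w$ of $B$, so that w.o.p.\ the following holds. If $z/4\le\rho_i\le z$ for all $i\in B$, then there are clocks $T_j=X_j(1+\tO(1/s))$ such that:
\begin{itemize}
\item[(i)] every man in a town neighboring $B$ has $x_m=\tO(z/s)$;
\item[(ii)] a woman of $B$ is single if and only if she has no offer;
\item[(iii)] for all but $\tO(1)$ married women in each town of $B$, the lowest offer has height $y_w$ and comes from her husband's town. For the others, its height is at most $y_w$.
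\end{itemize}
\end{lemma}

\begin{proof}
\emph{Truncation.} Put $\beta=\min(1,\Lambda^2/z)$, and delete the pairs with $w$ in $B$ and $b_{mw}>\beta$. Under the hypothesis on $\rho$, this w.o.p.\ leaves the G-S outcome $\mu$ unchanged. Indeed, if $\beta<1$, Lemma~\ref{basic} shows that all women of $B$ are married in $\mu$ at cost at most $\beta$. So $\mu$ is stable in the truncated market. By (F2) these women are also married in its G-S outcome $\mu'$, so no deleted pair blocks $\mu'$. Both matchings are thus stable in both markets, and (F1) gives $\mu=\mu'$.

\emph{Coupling.} Let $t(a)=-\beta^{-1}\ln(1-\beta a)$. Give each acquainted pair with $w$ in $B$ a unit Poisson process on $[0,\infty)\times[0,\beta]$. If its first point is $(t(a),b)$ with $a<1$, let $(a,b)$ be the costs of the pair. Otherwise draw the costs uniformly from $[0,1]\times(\beta,1]$. Since $e^{-\beta t(a)}t'(a)=1$, the costs have the correct law. Later points of the process are called repeats, and have no effect on the market.

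Run the algorithm on the truncated market. A man at level $x$ has explored his processes up to time $t(x)$. Let $T_j$ be the sum of these times over the men of town $j$. Paste the pieces they explore one after another, in the order of exploration, to form the processes $\Pi_{jw}$.

Call a point \emph{low} if its height is at most $1/(100z)$. Stop when the algorithm ends, when some $T_j$ reaches $2z$, or when more than a quarter of the women of some town of $B$ have had a low point. Complete the $\Pi_{jw}$ with independent Poisson points at unexplored times and at heights above $\beta$. The active man is always chosen from the past, so by the strong Markov property the $\Pi_{jw}$ are independent Poisson processes. A woman has a low point before time $2z$ with probability at most $1/10$. Hence w.o.p.\ the third stopping rule is not used.

\emph{Each man meets few points.} Let $K=\lceil\Lambda^3\rceil$, and consider one of the first $K$ points that a man meets up to the stop. Given the past, its woman is uniform among his acquaintances in $B$, and its height is uniform on $[0,\beta]$. With probability at least $1/(200\Lambda^2)$ the point is low, and its woman is new to him and has had no low point. She then accepts him. With conditional probability at least $e^{-1/10}$, her processes have no other low point before time $2z$. In that case he stays engaged until the stop.

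Each point is therefore his last with conditional probability at least $1/(300\Lambda^2)$, and w.o.p.\ no man meets more than $K$ points. In his own time, his points arrive at rate at least $\beta s/2$. So w.o.p.\ his level $x$ satisfies $t(x)\le4K/(\beta s)$ up to the stop. Consequently
\[
x=\tO(z/s),\qquad t(x)=x\,(1+\tO(1/s)).
\]
The final values satisfy $X_j\le z$, so no clock reaches $2z$ and the algorithm runs to its end. This proves (i) and the formula for $T_j$.

The first $K$ points of a man contain a repeat with probability $O(K^2/s)$, independently for different men. So w.o.p.\ only $\tO(1)$ women per town are hit by repeats. The offers of height at most $\beta$ are exactly the proposals and the repeats, and every repeat follows a proposal to the same woman. When $\beta<1$, every woman of $B$ has a proposal, so higher offers are irrelevant. This proves (ii) and (iii).
\end{proof}

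The clocks depend on the Poisson processes, so we will need estimates that hold for all $T$ at once.

\subsubsection*{(c) Couples and singles}

For $d\in\mathcal D$, define the residual
\[
r_d(i)=Z_{i+d,i}-M_i(1-e^{-\rho_i})\frac{X_{i+d}}{\rho_i}.
\]

\begin{lemma}\label{town}
W.o.p., all of $r_d(i)$, $se^{-\rho_i}$, $u_i$, $v_i$ and $\rho_iY_i-s$ are $\tO(\sqrt s)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{clock} with $B=\{i\}$ and with $z$ running over powers of two. Fix $T$ and put $\tau=\sum_{j\sim i}T_j$. The women of $i$ have their lowest offer from town $i+d$ independently, each with probability $(1-e^{-\tau})T_{i+d}/\tau$. Let $\xi_i(T)$ be their number minus its mean.

By Hoeffding's inequality, w.o.p.\ $\xi_i(T)=\tO(\sqrt s)$ on the whole grid of mesh $1/s$ in $[1/7,3s]^5$. A time strip of width $1/s$ contains w.o.p.\ only $\tO(1)$ points belonging to these women. So rounding $T$ to the grid changes $\xi_i$ by $\tO(1)$. Replacing $T$ by $X$ changes the mean by $\tO(1)$. For the actual clocks we obtain
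\begin{equation}\label{resid}
r_d(i)=\xi_i(T)+\tO(1)=\tO(\sqrt s).
\end{equation}

For fixed $T$, the height of the lowest offer, or $1$ if there is none, is the minimum of $1$ and an exponential variable of rate $\tau$. It is monotone in $T$. Bernstein's inequality on the same grid gives $\rho_iY_i=s(1-e^{-\rho_i})+\tO(\sqrt s)$. Here the exceptional women of Lemma~\ref{clock}(iii) contribute $\tO(1)$, by Lemma~\ref{basic}.

Now let $i$ minimize $\rho_i$. If $\rho_i\ge\ln s$, then $se^{-\rho_i}\le1$. Otherwise, Lemma~\ref{clock}(i) shows that no man in a town $j\sim i$ is single. Since $(1-e^{-\rho})/\rho$ decreases in $\rho$,
\[
N_j=\sum_{i'\sim j}Z_{ji'}\le5sX_j\frac{1-e^{-\rho_i}}{\rho_i}+\tO(\sqrt s).
\]
Summing over $j\sim i$ gives $se^{-\rho_i}=\tO(\sqrt s)$ in this town, and hence in all towns. Then $u_i=M_i-\sum_jZ_{ji}=\tO(\sqrt s)$. The same argument with the women proposing bounds $v_i$, by (F2).
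\end{proof}

\subsection{Exchange between towns}

\subsubsection*{(a) The energy varies slowly}

\begin{lemma}\label{smooth}
W.o.p., $\|\nabla\varphi\|_\infty=\tO(s^{-1/4})$ and $\|\nabla^2\varphi\|_\infty=\tO(s^{-1/2})$.
\end{lemma}

\begin{proof}
Let $F$ be the gradient of the convex function $\sum_i\ln\sum_{j\sim i}e^{f_j}-\sum_jf_j$. Counting the married men of town $j$ with Lemma~\ref{town} gives
\[
F(\varphi)_j=\sum_{i\sim j}\frac{X_j}{\rho_i}-1=\tO(s^{-1/2}).
\]
Put $\lambda=s^{-1/2}$ and $g=F(\varphi)+\lambda\varphi$, so that $\|g\|_\infty=\tO(s^{-1/2})$. By strong convexity, $F(f)+\lambda f=tg$ has a unique solution $f^t$, which is continuous in $t\in[0,1]$. We have $f^0=0$ and $f^1=\varphi$.

Taylor expansion gives
\[
\frac{e^{f_{i+d}}}{\sum_{j\sim i}e^{f_j}}=\frac15+\frac{f_{i+d}-(Af)_i}5+Q_d(i),
\qquad\sum_{d\in\mathcal D}Q_d(i)=0,
\]
where $|Q_d|\le C\|\nabla f\|_\infty^2$ and $|\nabla Q_d|\le C\|\nabla f\|_\infty\|\nabla^2f\|_\infty$. The equation for $f^t$ becomes
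\begin{equation}\label{linear}
(\lambda+I-A^2)f^t=tg-\sum_{d\in\mathcal D}\big(Q_d(\cdot-d)-Q_d\big).
\end{equation}
By \eqref{green}, $\eta_t=\|\nabla f^t\|_\infty$ satisfies $\eta_t\le\tO(s^{-1/4})+C\eta_t^2\ln s$. Since $\eta_0=0$, continuity forces $\eta_1=\tO(s^{-1/4})$. Applying \eqref{green} to \eqref{linear} once more,
\[
\|\nabla^2\varphi\|_\infty\le C\ln s\,\big(\|g\|_\infty+\eta_1\|\nabla^2\varphi\|_\infty\big),
\]
which proves the second bound.
\end{proof}

In particular $\rho_i=(5+o(1))X_i$. Lemmas~\ref{basic} and~\ref{town} now give a local form of the product law of \cite{Shi}:
\begin{equation}\label{product}
\epsilon_m(i)\,\epsilon_w(i)=(5+o(1))\,s.
\end{equation}
Singles have cost $1$. So Lemmas~\ref{basic} and~\ref{clock}(i) show that w.o.p.\ they live only where $\varphi$ is near an end of its range:
\begin{equation}\label{walls}
\begin{gathered}
-\ln6\le\varphi_i\le\ln(2s),\\
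u_i>0\ \Rightarrow\ \varphi_i\le C\ln\ln s,\qquad
v_i>0\ \Rightarrow\ \varphi_i\ge\ln s-C\ln\ln s.
\end{gathered}
\end{equation}

\subsubsection*{(b) The errors cancel}

At the critical size, errors of order $\sqrt s$ on every edge could add up to as much as the potential itself. We need to show that they cancel. Let $\ell=\lceil s^{1/12}\rceil$, and call any $\ell\times\ell$ square of towns a \emph{block}.

\begin{lemma}\label{cancel}
If $L\ge s^{1/3}$, then w.o.p.\ the average of $r_d$ over every block is $\tO(s^{5/12})$.
\end{lemma}

\begin{proof}
Fix a block $B$, and let $\theta=s^{-1/6}(\ln s)^C$ with $C$ large. By Lemma~\ref{smooth}, there is $\zeta\in s^{-1}\mathbb Z\cap[1/7,3s]$ with $|X_j/\zeta-1|\le\theta/2$ in all towns neighboring $B$. Take a union bound over $\zeta$, and apply Lemma~\ref{clock} with $z=10\zeta$. Write $\xi_i(\zeta)$ for the value of $\xi_i$ when all clocks equal $\zeta$.

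The sum $\sum_{i\in B}\xi_i(\zeta)$ consists of $O(s\ell^2)$ independent bounded centered terms. Its average over $B$ is therefore $\tO(\sqrt s/\ell)=\tO(s^{5/12})$.

Next fix a grid point $T$ whose five coordinates lie in $[(1-\theta)\zeta,(1+\theta)\zeta]$. A woman's lowest point before time $(1+\theta)\zeta$, if she has one, has a uniform time coordinate. So her lowest offers at $T$ and at $\zeta$ differ with probability at most $2\theta$. Bernstein's inequality gives, for all such $T$ and all $i\in B$,
\[
\xi_i(T)-\xi_i(\zeta)=\tO(\sqrt{s\theta})=\tO(s^{5/12}).
\]
The first equality in \eqref{resid} holds in this coupling too, and completes the proof.
\end{proof}

\subsubsection*{(c) The Poisson equation}

For $R=(R_1,R_2)$, write $\dv R(i)=\sum_k(R_k(i)-R_k(i-e_k))$.

\begin{lemma}\label{poisson}
W.o.p.,
\begin{equation}\label{balance}
-\frac{2s}5\Delta\varphi_i=N_i-M_i+u_i-v_i+\dv R(i),
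\end{equation}
where $\|R\|_\infty=\tO(\sqrt s)$. If $L\ge s^{1/3}$, then for all functions $f$ simultaneously,
\begin{equation}\label{weak}
\Big|\sum_if_i\dv R(i)\Big|\le\tO(s^{5/12})\|\nabla f\|_1+\tO(s^{7/12})\|\nabla^2f\|_1 .
\end{equation}
Moreover, for any $L$,
\begin{equation}\label{corrector}
\|G_\lambda\dv R\|_\infty=o(s)\qquad\text{if }\min(L,\lambda^{-1/2})\le s^{0.55}.
\end{equation}
\end{lemma}

\begin{proof}
Define the current $J_k(i)=Z_{i+e_k,i}-Z_{i,i+e_k}$. In town $i$, the number of married men minus the number of married women is $-\dv J(i)$. So \eqref{balance} holds with $R_k=J_k-\frac{2s}5\nabla_k\varphi$.

Put $\omega_i=M_i(1-e^{-\rho_i})X_i/\rho_i$. Since $\rho_i/X_i=5+\Delta\varphi_i+O(\|\nabla\varphi\|_\infty^2)$, Lemmas~\ref{town} and~\ref{smooth} give $\omega_i=s/5+\tO(\sqrt s)$. With $j=i+e_k$ and $g=\varphi_j-\varphi_i$,
\[
J_k(i)=(\omega_i+\omega_j)\sinh g+(\omega_i-\omega_j)\cosh g+r_{e_k}(i)-r_{-e_k}(j).
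\]
As $g=\tO(s^{-1/4})$, it follows that
\[
R_k(i)=\omega_i-\omega_j+r_{e_k}(i)-r_{-e_k}(j)+\tO(s^{1/4}).
\]
Thus $\|R\|_\infty=\tO(\sqrt s)$. The terms $\omega_i-\omega_j$ telescope over a block, so by Lemma~\ref{cancel} every block average of $R_k$ is $\tO(s^{5/12})$.

To prove \eqref{weak}, sum by parts and replace $\nabla f$ by its moving block average. The replacement has $\ell^1$ error at most $C\ell\|\nabla^2f\|_1$, which gives the second term. Transferring the average to $R$ gives the first.

By \eqref{green} and \eqref{weak}, the left side of \eqref{corrector} is $\tO(s^{5/12+0.55})=\tO(s^{29/30})$. If $L<s^{1/3}$, the pointwise bound on $R$ already gives $\tO(L\sqrt s)=o(s)$.
\end{proof}

\subsection{Matching for $M\ne N$}

\begin{proof}[Proof of Theorem~\ref{landscape}]
Since $L\le s^{0.55}$, Lemma~\ref{poisson} gives, for some random constant $c$,
\begin{equation}\label{potential}
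\varphi=\widehat\varphi+o(1),\qquad
\widehat\varphi=c+\frac5{2s}\,G_0(N_\cdot-M_\cdot+u-v).
\end{equation}
By \eqref{walls}, there is $\kappa=O(\ln\ln s)$ such that $-\kappa\le\widehat\varphi\le\ln s+\kappa$, with $\widehat\varphi\le\kappa$ where $u>0$ and $\widehat\varphi\ge\ln s-\kappa$ where $v>0$.

The function in \eqref{obstacle} is strictly convex modulo constants, and it changes under adding a constant because $N\ne M$. So $\psi$ is unique. It satisfies
\[
-\tfrac{2s}5\Delta\psi=N_\cdot-M_\cdot+\nu_0-\nu_1,
\]
where $\nu_0\ge0$ is supported on $\{\psi=0\}$ and $\nu_1\ge0$ on $\{\psi=\ln s\}$. Hence $f=\widehat\varphi-\psi$ satisfies
\[
-\tfrac{2s}5\Delta f=u+\nu_1-v-\nu_0 .
\]
Suppose that $\max f>\kappa$. At a maximizer we have $\widehat\varphi>\kappa$ and $\psi<\ln s$, so $u=\nu_1=0$ and $\Delta f\ge0$. Its neighbors are then maximizers too, and $f$ is constant. This forces $u=v=0$ everywhere, which contradicts $N\ne M$. In the same way, $\min f\ge-\kappa$.

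Lemma~\ref{basic} and \eqref{product} now give both formulas for the G-S outcome. Exchanging the sexes replaces $\psi$ by $\ln s-\psi$, so the same formulas hold when the women propose. By (F1), the energies in every stable matching lie between those in these two.
\end{proof}

\subsection{Matching for $M=N\pm1$}

We return to random populations and prove Theorem~\ref{jump}.

\subsubsection*{(a) The random potential}

\begin{lemma}\label{gauss}
Regard $\sqrt s\,\Phi/L$ as a function on the unit torus, by bilinear interpolation. As $L,s\to\infty$, it converges in law to $(5/\sqrt2)\Gamma$ in the uniform norm, and its H\"older norm of exponent $1/5$ is bounded in probability.
\end{lemma}

\begin{proof}
Let $g=G_0(i-\cdot)-G_0(j-\cdot)$ and $\delta=|i-j|/L$. The eigenvalue of $-\Delta$ at frequency $p\in(-L/2,L/2]^2$ is at least $c|p|^2/L^2$. Parseval's identity gives
\[
\|g\|_2^2\le CL^2\sum_{p\ne0}\frac{(|p|\delta)^{3/2}}{|p|^4}\le CL^2\delta^{3/2}.
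\]
The difference $\Phi_i-\Phi_j$ is a sum of $2n$ independent centered terms $\pm\frac5{2s}g(U)$, where $U$ is a uniform town. Therefore
\[
\mathbb E(\Phi_i-\Phi_j)^4\le Cs^{-2}\|g\|_2^4\le C(L/\sqrt s)^4\delta^3 .
\]
Kolmogorov's criterion gives tightness and the H\"older bound. For fixed $p$, the eigenvalue is asymptotic to $4\pi^2|p|^2/L^2$. By the central limit theorem, the Fourier sums of $(N_\cdot-M^0_\cdot)/\sqrt{2n}$ converge jointly to the $\xi_p$. This identifies the limit.
\end{proof}

Thus $\Omega$ is of order $L/\sqrt s$. Up to events of vanishing probability, case (a) requires $L\le\sqrt s\ln^2s$, and case (b) requires $L\ge s^{1/3}$.

For $L\le s^{0.55}$ we rewrite \eqref{potential}. In either market, let $S$ be the number of singles on the short side. Omit one single of the long side, obtaining counts $u',v'$ that both sum to $S$. One person contributes $O(\ln s/s)$ to the potential, so
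\begin{equation}\label{split}
\varphi=c+\Phi+W+o(1),\qquad W=\frac5{2s}\,G_0(u'-v').
\end{equation}

\subsubsection*{(b) The unstable case}

Assume that $\Omega\le\ln s-C_1\ln\ln s$, and suppose that $S>0$. By \eqref{walls}, $u'$ and $v'$ have disjoint supports, so $W$ is not constant. It therefore has a maximizer $i$ with $\Delta W_i<0$ and a minimizer $j$ with $\Delta W_j>0$. Then $u_i>0$ and $v_j>0$, and
\[
\Omega\ge\Phi_j-\Phi_i=\varphi_j-\varphi_i+\osc W+o(1)\ge\ln s-O(\ln\ln s).
\]
For large $C_1$ this is a contradiction. So $S=0$ and $\varphi^\pm=c^\pm+\Phi+o(1)$.

The market $\mathcal M^+$ has a single woman, and $\mathcal M^-$ has a single man. By \eqref{walls},
\[
c^+=-\min\Phi+O(\ln\ln s),\qquad c^-=\ln s-\max\Phi+O(\ln\ln s).
\]
This gives the stated jump.

It remains to show that $E=5e^{c^++\min\Phi}$ equals $(1+o(1))\ln n$. For large $C_1$, Lemma~\ref{clock}(i) gives $\max_mx_m=o(1)$ in $\mathcal M^+$. Condition on the populations. Use the coupling in the proof of that lemma with $B$ the whole grid and $\beta=1$, stopping only when the algorithm ends or a level reaches $1/2$. Then $T_j=(1+o(1))X_j$, and exactly one woman has no offer. Fix a small $\delta>0$.

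If $E\ge(1+\delta)\ln n$, all clocks exceed $\frac15(1+\delta/2)\ln n$. The expected number of women without an offer at these fixed clocks is $O(n^{-\delta/2})$. So this event has vanishing probability.

If $E\le(1-\delta)\ln n$, consider the towns within distance $Ln^{-\delta/8}$ of a minimizer of $\Phi$. They contain at least $cn^{1-\delta/4}$ women. By the H\"older bound and $L/\sqrt s\le\ln^2s$, the potential $\Phi$ varies by $o(1)$ on these towns. With Lemma~\ref{smooth}, this puts all their neighboring clocks below $\frac15(1-\delta/2)\ln n$. At these fixed clocks, the women have no offer independently with probability $n^{-1+\delta/2}$. At least two have none, with probability tending to one. So this event also has vanishing probability, and part (a) is proved.

\subsubsection*{(c) The pinned case}

Assume that $\Omega\ge\ln s+3$, and put $h=\varphi^--\varphi^+$. By Lemma~\ref{basic} and \eqref{product}, the claims about energies follow once $\|h\|_\infty=o(1)$.

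By (F3), $u^+\ge u^-$ and $v^+\le v^-$ in every town. Counting couples gives
\begin{equation}\label{two}
\|u^+-u^-\|_1+\|v^--v^+\|_1=2 .
\end{equation}
Subtracting the two equations \eqref{balance}, we obtain
\begin{equation}\label{difference}
-\tfrac{2s}5\Delta h=q+\dv(R^--R^+),\qquad\|q\|_1\le4.
\end{equation}

Call a block \emph{crowded} if it contains at least $s^{1/20}$ single women in $\mathcal M^-$. The existence of such a block implies that both markets have singles of both sexes.

\begin{lemma}\label{pin}
W.o.p., $h=o(1)$ on every crowded block.
\end{lemma}

\begin{proof}
Let $B$ be crowded, and consider either market. Some town of $B$ has a single woman, and hence has $\rho_i\le4\Lambda$. By Lemma~\ref{smooth}, there is an integer $\zeta$ with $|X_j-\zeta|\le3/4$ in all towns neighboring $B$. Lemma~\ref{town} gives $\zeta\ge(\ln s)/11$.

Apply Lemma~\ref{clock} with $z=10\zeta$, taking a union bound over $B$ and $\zeta$. The clocks lie in $[\zeta-1,\zeta+1]$. So the number of single women in $B$ lies between two binomial variables with $(1+o(1))s\ell^2$ trials and success probabilities $e^{-5(\zeta\pm1)}$. This number is at least $s^{1/20}$, so by Chernoff's bounds it is within a constant factor of $s\ell^2e^{-5\zeta}$.

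By \eqref{two}, the numbers in the two markets differ by at most $2$. Hence $\zeta^+-\zeta^-=O(1)$, and $X_j^-/X_j^+=1+O(1/\ln s)$ on $B$.
\end{proof}

\emph{Suppose first that $L\le s^{0.55}$.} In $\mathcal M^-$, equations \eqref{walls} and \eqref{split} give
\[
\osc W\ge\Omega-\ln(12s)-o(1)\ge\tfrac12 .
\]
Since $\|W\|_\infty\le CS\ln s/s$, there are at least $cs/\ln s$ single women. The grid is covered by $O(s^{14/15})$ blocks, so one of them is crowded. By \eqref{difference} and \eqref{corrector}, $\osc h=o(1)$. Lemma~\ref{pin} now gives $\|h\|_\infty=o(1)$.

\emph{Suppose next that $L>s^{0.55}$.} Take $\lambda=s^{-1.1}$. By \eqref{difference} and \eqref{corrector},
\[
h=\lambda G_\lambda h+o(1).
\]
The gradient of $\lambda G_\lambda h$ is $O(s^{-0.55}\ln s)$, by \eqref{green}. Hence $h$ varies by $o(1)$ over distances $O(s^{0.54})$. It suffices to find a crowded block within such a distance of every town.

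Fix a nonzero smooth bump function on the unit square with values in $[0,1]$. Let $f$ be its rescaling to a square of side $\lfloor s^{0.52}\rfloor$. Then $\|\nabla f\|_1=O(s^{0.52})$ and $\|\nabla^2f\|_1=O(1)$. Multiply \eqref{balance} for $\mathcal M^-$ by $f$ and sum. Using \eqref{weak}, $\|\varphi\|_\infty=O(\ln s)$ and $v\ge0$, we get
\[
\sum_if_iu_i^-\ge\sum_if_i(M_i^0-N_i)-\tO(s).
\]

If the populations were independent Poisson variables of mean $s$, the sum on the right would be asymptotically normal, with mean zero and standard deviation of order $s^{1.02}$. It would exceed $s^{1.01}$ with probability at least $1/3$, independently for disjoint squares. There are $\lfloor s^{0.02}\rfloor^2$ disjoint squares within distance $O(s^{0.54})$ of any town, so w.o.p.\ this happens in one of them. Conditioning both totals to equal $n$ multiplies the failure probability by $O(n)$, so the same is true for our populations.

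Such a square has at least $s^{1.01}/2$ single women and is covered by $O(s^{0.88})$ blocks. One of these is crowded. This completes the proof of Theorem~\ref{jump}.\qed

\subsubsection*{(d) The critical size}

\begin{proof}[Proof of Corollary~\ref{window}]
We have $L/\sqrt s=\sqrt n/s$ and $\ln s\asymp\ln n$. If $0<\alpha<\infty$, then $\ln s\sim\frac12\ln n$. Lemma~\ref{gauss} therefore gives $\Omega/\ln s\to H/\alpha$ in distribution, for every $\alpha\in[0,\infty]$.

By Tsirelson's theorem \cite{Tsi}, the supremum of a bounded Gaussian process has no atom, except possibly at the left end of its support. For $H$ this end is $0$, because a centered Gaussian measure on a separable Banach space gives positive mass to every ball around the origin. Also, $H$ is almost surely positive, and it is unbounded because its Fourier coefficients are. Hence $H$ has no atoms, and $0<\mathbb P(H<\alpha)<1$ for $0<\alpha<\infty$.

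The gap between cases (a) and (b) thus has vanishing probability. The ratio $\overline\epsilon_m^{\,-}/\overline\epsilon_m^{\,+}$ lies between the smallest and largest ratios over towns, so the result follows from Theorem~\ref{jump}.
\end{proof}

\section{Conclusion}

On a planar grid of towns of polynomial size, the instability of the SMP requires lists of length at least of order $\sqrt n/\ln n$. Below that scale, random local surpluses already leave singles of both sexes, and one more person has a vanishing effect on the average energy of every town. At that scale, the places where people live decide the outcome with probability tending to one, before any preferences are drawn. Shi et al.\ \cite{Shi} proposed correlated preferences as a reason why actual markets are insensitive to their exact size. Our results show that geography can have the same effect with independent preferences and long lists.

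The proof uses the fact that all men of a town have the same acquaintances. We have not treated the model in which each person knows everyone within a given Euclidean distance.

\end{document}
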